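# Classification of Sample-weighted Generalizations of Balanced Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven implementations of balanced truncation build the Gramians from weighted transfer function samples. In recent implementations of its generalizations, the weight of a sample depends on the sample itself. This paper determines which weights make truncation reliable. The setting is that of real, stable, single-input single-output systems and dense sampling. The two weights are arbitrary positive, locally Lipschitz functions of the frequency and the sample, with positive limits at infinite frequency. We ask only that discarding one state with a sufficiently small singular value gives a stable model with bounded error. We prove that this holds if and only if the weights are, up to a Möbius transformation of the transfer function, those of standard, bounded-real, Linear Quadratic Gaussian, or self-weighted balancing. In this setting, the classical family is therefore complete.

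Next, we show that other weights remain useful if the order may grow by a constant factor. For every bounded region of the Nyquist plane defined by real polynomial inequalities, we give an explicit weight with the following property. If its singular values beyond the $r$-th have a sufficiently small sum, then a stable model of order $O(r)$ stays in the region and has weighted error at most three times that sum. The constants depend only on the region, and a converse bound also holds.

**Keywords:** Balanced truncation, Data-driven, Error bound, Frequency weighting, Stability

## 1 Introduction

Balanced truncation (BT) produces a stable reduced-order model (ROM) whose error is at most twice the sum of the discarded Hankel singular values (Moore 1981; Enns 1984; Glover 1984). A short list of generalizations offers guarantees of the same kind:

- Linear Quadratic Gaussian BT (LQGBT) and $\mathcal H_\infty$BT (Jonckheere and Silverman 1983; Mustafa and Glover 1991);
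- bounded-real BT (BRBT) and its Cayley transform, positive-real BT (PRBT) (Opdenacker and Jonckheere 1988);
- self-weighted BT (SWBT), which equals balanced stochastic truncation on minimum-phase systems (Zhou 1995).

Ober (1991) studied the close parallels between the corresponding classes of systems.

Quadrature-based BT computes the ROM from transfer function samples on the imaginary axis (Gosea et al. 2022). Its extension by Reiter et al. (2025) needs samples of spectral factors. Zulfiqar et al. (2025) avoid these by using lightly damped interpolants; see also Zulfiqar (2026). In the block-diagonal formulas that they recommend, each sample receives a weight computed from that sample. Every choice of the weight function then defines a data-driven method. This suggests a much larger family, perhaps with one member for each property that one wishes to preserve.

Little is known about which weights work. For weights that depend only on the frequency, stability is preserved if one weight is constant (Enns 1984), and examples show that two weights can destroy it (Sreeram et al. 1995). Known remedies modify the Gramians (Ghafoor and Sreeram 2008) or use symmetry of the system (Reiter and Werner 2026).

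This paper settles the question for single-input single-output (SISO) systems in the limit of dense sampling. Among positive, locally Lipschitz weights, a very weak guarantee already forces the method to belong to the classical list. The main tool is an explicit limit formula for the effect of one slow mode on the truncation error. We then show that every bounded Nyquist region defined by polynomial inequalities can nevertheless be preserved, with a singular value error bound. This requires a small discarded tail and a constant-factor increase in the order.

Section 2 fixes the setting. Section 3 proves the classification, and Section 4 treats general regions. Section 5 applies the results to existing methods, and Section 6 concludes.

## 2 Preliminaries

Let $\Omega\subset\mathbb C$ be open, connected, and symmetric about the real axis, and fix $D\in\Omega\cap\mathbb R$. The *range* of a stable transfer function is its set of values on the closed right half-plane, including $\infty$. Let $\mathcal S$ be the set of real, stable, rational SISO transfer functions with $G(\infty)=D$ and range in $\Omega$. For a minimal realization $(A,B,C,D)$ of order $n$, put
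$$V(s)=(sI-A)^{-1}B,\qquad W(s)=C(sI-A)^{-1}.$$

A bar denotes conjugation on the imaginary axis, and $\langle f,g\rangle_a=\frac1{2\pi}\int f\bar g\,a\,d\omega$. The orthogonal projections of $L^2(j\mathbb R)$ onto the stable and antistable Hardy spaces $H^2_\pm$ are denoted by $\mathsf P_\pm$.

### 2.1 Sample-weighted BT

A *rule* is a pair of positive continuous functions $a(\omega,z)$ and $b(\omega,z)$ on $(\mathbb R\cup\{\infty\})\times\Omega$. Both are assumed to be locally Lipschitz on $\mathbb R\times\Omega$ and invariant under $(\omega,z)\mapsto(-\omega,\bar z)$. Since $D$ is fixed, a rule may depend on $D$ in any way.

For $G\in\mathcal S$, the weights are evaluated at $(\omega,G(j\omega))$, and the Gramians are
$$P=\frac1{2\pi}\int_{-\infty}^\infty a\,VV^*\,d\omega,\qquad Q=\frac1{2\pi}\int_{-\infty}^\infty b\,W^*W\,d\omega. \tag{1}$$
They are real and positive definite. Let $\sigma_1\ge\dots\ge\sigma_n$ be the square roots of the eigenvalues of $PQ$, and let $\sigma_0=\infty$. If $\sigma_r>\sigma_{r+1}$, balancing $P$ and $Q$ and keeping $r$ states defines the ROM $\hat G$, with $\hat G(\infty)=D$. Constant factors in $a$ and $b$ do not change $\hat G$.

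The rule is called *reliable* if, for every $n$ and every compact $K\subset\Omega$, there are $\sigma_*>0$ and $M<\infty$ with the following property. Whenever $G\in\mathcal S$ has order $n$, range in $K$, and $\sigma_n<\min(\sigma_{n-1},\sigma_*)$, the ROM with $n-1$ states is stable and $\|G-\hat G\|_\infty\le M$.

### 2.2 Known error bounds

The following results are used. Repeated singular values need only be counted once, so (B1) and (B2) give a model of order at most $r$ for every $r$ (Zhou et al. 1996).

**(B1)** For $a=b=1$, the ROM is stable and $\|G-\hat G\|_\infty\le2\sum_{i>r}\sigma_i$ (Enns 1984; Glover 1984).

**(B2)** SWBT is the rule $a=1$, $b=|z|^{-2}$. If $G$ and $1/G$ are stable, then so are $\hat G$ and $1/\hat G$, and (Zhou 1995)
$$\|1-\hat G/G\|_\infty\le\prod_{i>r}\Big(\sigma_i+\sqrt{1+\sigma_i^2}\Big)^2-1\le\exp\Big(2\sum_{i>r}\sigma_i\Big)-1.$$

**(B3)** Let $G(\infty)=0$ and $\kappa=\pm1$. Let $P_\kappa,Q_\kappa>0$ be the stabilizing solutions of
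$$\begin{aligned}AP_\kappa+P_\kappa A^T+BB^T-\kappa P_\kappa C^TCP_\kappa&=0,\\ A^TQ_\kappa+Q_\kappa A+C^TC-\kappa Q_\kappa BB^TQ_\kappa&=0.\end{aligned}\tag{2}$$
The function $N=1+\kappa B^TQ_\kappa V$ satisfies $|N|^2=1+\kappa|G|^2$ on the axis. Balance so that $P_\kappa=Q_\kappa=\operatorname{diag}(\xi_1\ge\dots\ge\xi_n)$, and truncate where $\xi_r>\xi_{r+1}$.

- For $\kappa=-1$ and stable $G$ with $\|G\|_\infty<1$, one has $\xi_1<1$. The ROM is stable and $\|G-\hat G\|_\infty\le2\sum_{i>r}\xi_i$ (Opdenacker and Jonckheere 1988).
- For $\kappa=1$, $G$ need not be stable. The column $(G/N,1/N)^T$ is stable. The ROM is the quotient of the entries of a stable column within $2\sum_{i>r}\xi_i$ of it (Meyer 1990). Every stable left inverse of $(G/N,1/N)^T$ has norm at least $\sqrt{1+\xi_1^2}$ (Glover and McFarlane 1989).

### 2.3 Truncation of one state

Suppose that $\sigma=\sigma_n$ is simple. Choose real vectors with $Py=\sigma x$, $Qx=\sigma y$, and $x^Ty=1$. Define
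$$g=y^TV,\qquad h=Wx,\qquad \varphi(s)=y^T(sI-A)^{-1}x.$$
These functions do not depend on the realization, apart from a common sign of $g$ and $h$. Exchanging $a$ and $b$ exchanges $g$ and $h$. In balanced coordinates $x=y=e_n$, and the Schur complement formula shows that the ROM with $n-1$ states satisfies
$$G-\hat G=gh/\varphi. \tag{3}$$

For a real strictly proper rational $f$ without poles on the axis, put
$$\mu_a(f)=-\frac1{2\pi}\int_{-\infty}^\infty a\,\frac{\operatorname{Im}f(j\omega)}{\omega}\,d\omega .$$
For the constant weight, $\mu_1(f)=f(0)/2$ if $f$ is stable and $\mu_1(f)=-f(0)/2$ if $f$ is antistable. Since $-A^{-1}V(s)=(V(0)-V(s))/s$,
$$\sigma\varphi(0)=-y^TA^{-1}Py=\frac1{2\pi}\int a\,\frac{(g(0)-g)\bar g}{j\omega}\,d\omega .$$
Taking real parts, and arguing in the same way with $Q$, gives
$$\sigma\varphi(0)=g(0)\mu_a(g)=h(0)\mu_b(h). \tag{4}$$

We call $G$ *regular* if $\sigma$ is simple and $g(0)h(0)\varphi(0)\ne0$. The error at zero frequency is then
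$$E:=G(0)-\hat G(0)=\frac{\sigma h(0)}{\mu_a(g)}=\frac{\sigma g(0)}{\mu_b(h)}\neq0. \tag{5}$$

## 3 Classification of the Reliable Rules

A *Hermitian quadratic* is a function $\Pi(z)=\pi_0+\pi_1(z+\bar z)+\pi_2|z|^2$ with real coefficients. It is *degenerate* if $\pi_0\pi_2=\pi_1^2$. A degenerate $\Pi$ that is positive on $\Omega$ equals $|\ell|^2$ for a real affine function $\ell$.

**Theorem 1.** *For a rule as in Section 2.1, the following statements are equivalent:*

1. *The rule is reliable.*
2. *The weights do not depend on $\omega$, and $a=1/\Pi_a$ and $b=1/\Pi_b$ for Hermitian quadratics that are either proportional or both degenerate.*
3. *For every compact $K\subset\Omega$ there are constants $\sigma_*,c>0$ with the following property. If $G\in\mathcal S$ has range in $K$, $\sigma_r>\sigma_{r+1}$, and $\sum_{i>r}\sigma_i<\sigma_*$, then the ROM with $r$ states is stable and $\|G-\hat G\|_\infty\le c\sum_{i>r}\sigma_i$.*

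Statement 3 clearly implies statement 1. Sections 3.1–3.3 prove that 1 implies 2. Section 3.4 identifies the rules in statement 2 with the classical methods and deduces statement 3.

### 3.1 The effect of a slow mode

Let $G$ be regular. Let $t$ be a real number such that the closed disc with diameter $[G(0),G(0)+t]$ lies in $\Omega$. Define
$$\alpha(t)=\frac1{2\pi}\int_{-\infty}^\infty a\Big(0,\;G(0)+\frac t{1+j\nu}\Big)\frac{d\nu}{1+\nu^2},$$
and define $\beta(t)$ from $b$ in the same way. Thus $\alpha(t)$ is half the mean of $a(0,\cdot)$ over the boundary of that disc. Writing $t=-\tau E$, put
$$p(\tau)=\frac{\alpha(t)\,g(0)}{\mu_a(g)},\qquad q(\tau)=\frac{\beta(t)\,h(0)}{\mu_b(h)},$$
$$\Phi(\tau)=(1-\tau)(1-\tau p)(1-\tau q)(1-\tau pq).$$
By (5),
$$pq=\alpha\beta E^2/\sigma^2>0. \tag{6}$$

**Proposition 2.** *Assume that $\tau^2p(\tau)q(\tau)>1$, and let*
$$G_\eta(s)=G(s)-\tau E\,\frac{\eta}{s+\eta}.$$
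*For small $\eta>0$, the range of $G_\eta$ lies in any prescribed neighbourhood of the union of the range of $G$ and the disc above. The smallest singular value of $G_\eta$ is simple and tends to $\sigma$ as $\eta\to0$. Let $\hat G_\eta$ be obtained by discarding one state. Then:*

1. *If $\Phi(\tau)\ne0$, then $G_\eta$ is regular for small $\eta$, and*
$$G_\eta(0)-\hat G_\eta(0)\;\longrightarrow\;E\,\frac{1-\tau}{1-\tau p(\tau)q(\tau)}. \tag{7}$$
2. *If $\Phi(\tau)<0$, then $\hat G_\eta$ has a positive real pole for small $\eta$.*

*Proof.* See Appendix A. ∎

For standard BT, $p=q=1$, and (6) becomes the familiar equality $|E|=2\sigma$. The next proposition shows that every reliable rule imitates this behaviour.

**Proposition 3.** *Let the rule be reliable. Consider a sequence of regular systems in $\mathcal S$ of one order, with ranges in one compact subset of $\Omega$. Assume that $\sigma\to0$ and that $|E|/\sigma$ stays between two positive constants. Then:*

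1. *Eventually $p(1)q(1)\ge1$.*
2. *If also $\varphi(0)>0$ for all these systems, then eventually $p(1)\ge1$ and $q(1)\ge1$, and both tend to $1$.*

*Proof.* By (6), $p(1)q(1)$ is bounded above and below by positive constants. Fix $T\ge3$ with $Tp(1)q(1)\ge2$ along the sequence.

Since $E\to0$, the discs for $0\le\tau\le T$ eventually lie in a fixed compact subset of $\Omega$. Hence reliability applies to the systems $G_\eta$ of Proposition 2, with fixed $\sigma_*$ and $M$. On $[0,T]$, the functions $\log|p|$ and $\log|q|$ have Lipschitz constants $O(|E|)$. Therefore $\tau|p|$, $\tau|q|$, and $\tau pq$ are eventually strictly increasing there. In particular, $\Phi$ has finitely many zeros in $[0,T]$.

*Part 1.* Suppose that $p(1)q(1)<1$. Then $\tau pq=1$ at some $\tau_*\in(1,T)$, and $\tau^2pq>1$ near $\tau_*$. The limit in (7) is unbounded as $\tau\to\tau_*$. This contradicts the bound $M$.

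*Part 2.* By (4), $p$ and $q$ are positive. Suppose that $p(1)<1$. Part 1 then gives $q(1)>1$. For $\tau$ slightly larger than $1$, we have $\tau^2pq>1$. The factor $1-\tau p$ is positive, and the other three factors of $\Phi$ are negative. Proposition 2 now gives an unstable ROM, a contradiction. Hence $p(1)\ge1$, and likewise $q(1)\ge1$.

It remains to exclude a subsequence along which $p(1)q(1)\to\varpi>1$. Take $\tau=2$, for which eventually $\tau^2pq>1$ and $\Phi\ne0$. Replace each system by $G_\eta$, with $\eta$ so small that the relative errors in the limits of Proposition 2 tend to zero along the sequence. The new sequence satisfies the assumptions of Part 1. By (6) and (7), its values of $p(1)q(1)$ tend to $\varpi/(2\varpi-1)^2<1$. This contradicts Part 1. ∎

### 3.2 The form of each weight

We apply Proposition 3 to systems with one weak mode. Fix $G_0\in\mathcal S$. Let $\mathcal K$ be the space of real strictly proper rational functions with the denominator of $G_0$. Let $g_\lambda$ be $1/(s+\lambda)$ minus its orthogonal projection onto $\mathcal K$ in $\langle\cdot,\cdot\rangle_a$, where $a$ is evaluated along $G_0$. Define $h_\lambda$ from $b$ in the same way.

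**Proposition 4.** *Fix any sufficiently small $\lambda>0$. Then $G_0+\varepsilon/(s+\lambda)$ is regular for small real $\varepsilon\ne0$. As $\varepsilon\to0$, the ratio $\sigma/|\varepsilon|$ has a positive limit, and*
$$\varphi(0)\to\frac1\lambda,\qquad \frac E\varepsilon\to\lambda g_\lambda(0)h_\lambda(0)\ne0,\qquad \frac g{g(0)}\to\frac{g_\lambda}{g_\lambda(0)},\qquad\frac h{h(0)}\to\frac{h_\lambda}{h_\lambda(0)}.$$

*Proof.* See Appendix B. ∎

**Proposition 5.** *If the rule is reliable, then $1/a$ and $1/b$ are Hermitian quadratics that do not depend on $\omega$.*

*Proof.* By symmetry, it suffices to treat $a$.

*Step 1: the weight along one Nyquist plot.* Write $a(\omega)=a(\omega,G_0(j\omega))$ and $s=j\omega$. Propositions 3 and 4 give $p(1)\to1$, which means
$$\mu_a(g_\lambda)=a(0)g_\lambda(0)/2$$
for all small $\lambda$. The function $\psi=(a-a(0))/s$ belongs to $L^2$. For every real, stable, strictly proper $k$,
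$$\mu_a(k)-a(0)k(0)/2=\langle k,\psi\rangle_1 .$$

Choose $f\in\mathcal K$ with $\langle k,\psi\rangle_1=\langle k,f\rangle_a$ for all $k\in\mathcal K$. Then $\psi-af$ is orthogonal in $L^2$ to $\mathcal K$ and to $g_\lambda$. It is therefore orthogon to $1/(s+\lambda)$ for all small $\lambda$, so it lies in $H^2_-$. Multiplication by the bounded antistable function $1+s\bar f$ gives
$$\frac{a|1-sf|^2-a(0)}{s}-a(0)\bar f\in H^2_- .$$
Since $\bar f\in H_-^2$, the first term lies in $H^2_-$. It is purely imaginary on the axis, so it also lies in $H^2_+$ and must vanish. Thus
$$\frac1{a(\omega,G_0(j\omega))}=\frac{|1-j\omega f(j\omega)|^2}{a(0)}. \tag{8}$$
In the terminology of orthogonal polynomials, this is a weight of Bernstein–Szegő type.

*Step 2: a neighbourhood of $D$.* Let $\mathbb D\subset\Omega$ be an open disc centred at $D$. For real $z_0,z_1\in\mathbb D$ and $\lambda,\eta>0$, put
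$$G_1=\frac{z_1s+z_0\lambda}{s+\lambda},\qquad G_0=D+\frac{G_1-D}{1+\eta s}\in\mathcal S .$$
By (8), $(\omega^2+\lambda^2)(1+\eta^2\omega^2)/a(\omega,G_0(j\omega))$ is an even polynomial of degree at most four. So is its pointwise limit as $\eta\to0$. This limit is $O(\omega^2)$, and hence
$$\frac1{a(\omega,G_1(j\omega))}=\frac{\theta}{a(0,z_0)}+\frac{1-\theta}{a(\infty,z_1)},\qquad\theta=\frac{\lambda^2}{\omega^2+\lambda^2}. \tag{9}$$
Taking $z_0=z_1$ and varying $\lambda$ shows that $a$ does not depend on $\omega$ at real points of $\mathbb D$.

The point $z=G_1(j\omega)$ satisfies
$$(\operatorname{Re}z,|z|^2)=\theta(z_0,z_0^2)+(1-\theta)(z_1,z_1^2).$$
For fixed $\omega\ne0$, every $z\in\mathbb D$ arises in this way, and exchanging $z_0$ and $z_1$ produces the conjugate points. Equation (9) therefore says that $1/a$ is a function of $(\operatorname{Re}z,|z|^2)$ that is affine on each chord of an arc of a parabola.

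Subtract an affine function so that it vanishes at three points of the arc. Any fourth point forms a convex quadrilateral with them. Evaluating at the intersection of the diagonals shows that the function also vanishes at the fourth point. It then vanishes on all chords. Hence $1/a=\Pi_a$ on $\mathbb R\times\mathbb D$ for a Hermitian quadratic $\Pi_a$.

*Step 3: all of $\Omega$.* For any $G_0\in\mathcal S$, both $1/a(\omega,G_0(j\omega))$ and $\Pi_a(G_0(j\omega))$ are rational in $\omega$, by (8). They agree for large $\omega$, hence everywhere. By continuity, it suffices to show that the values $G_0(j\omega_0)$ are dense in $\Omega$ for each $\omega_0\ne0$.

Let $F$ be the universal covering map from the unit disc or the plane onto $\Omega$, with $F(0)=D$ and $F'(0)>0$. By symmetry, its Taylor coefficients are real. Given $v$ in its domain, multiply $2|v|s/(s^2+2s+\omega_0^2)$ by a real stable all-pass function so that the product $S$ satisfies $S(j\omega_0)=v$. Then $|S|\le|v|$ in the right half-plane. The Taylor polynomials of $F$, composed with $S$, eventually belong to $\mathcal S$. Their values at $j\omega_0$ tend to $F(v)$, which is an arbitrary point of $\Omega$. ∎

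### 3.3 Compatibility of the two weights

**Proposition 6.** *If the rule $(1/\Pi_a,1/\Pi_b)$ is reliable, then $\Pi_a$ and $\Pi_b$ are proportional or both degenerate.*

*Proof.* Suppose, by symmetry, that $\Pi=\Pi_b$ is nondegenerate and not proportional to $\Pi_a$. Let $\pi_0,\pi_1,\pi_2$ be its coefficients. We compute $q(1)$ to first order in $E$.

*Step 1: an exact identity.* Let $G$ be regular. Write $\Pi(G)=N\bar N$, where $N$ is real rational and both $N$ and $1/N$ are stable. Put
$$\Lambda=(\pi_1+\pi_2G)/N,\qquad k=bh,\qquad k_\pm=\mathsf P_\pm k .$$
We have $W(s)V(s')=(G(s)-G(s'))/(s'-s)$. Together with $Qx=\sigma y$ and Cauchy's formula, this gives
$$\sigma g=\mathsf P_+(G\bar k)-G\,\mathsf P_+\bar k=\mathsf P_+(G\,\overline{k_+}).$$
Hence $\mathsf P_-(\bar Gk_+)=\sigma\bar g$. The relation $h=\Pi(G)k$ can be written as
$$h/N=\bar Nk_-+(\pi_0+\pi_1G)k_+/N+\Lambda\bar Gk_+ .$$
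Applying $\mathsf P_-$ yields $\bar Nk_-=-\sigma\mathsf P_-(\Lambda\bar g)$.

Put $z=G(0)$, $c=(\pi_1+\pi_2z)/\Pi(z)$, and $R=\mathsf P_+(\Lambda\bar g)(0)$. Then
$$\mu_b(h)=\mu_1(k)=\frac{k(0)}2-k_-(0)=\frac{h(0)}{2\Pi(z)}+\sigma c\,g(0)-\frac{\sigma R}{N(0)}.$$
Dividing by $\mu_b(h)$ and using (5) gives
$$\frac{h(0)}{2\Pi(z)\mu_b(h)}=1-cE+\frac{ER}{g(0)N(0)}.$$
The circle defining $\beta(-E)$ has centre $z-E/2$, so $2\Pi(z)\beta(-E)=1+cE+O(E^2)$. Consequently, as long as $R/g(0)$ stays bounded,
$$q(1)=1+\frac{R}{g(0)N(0)}\,E+O(E^2). \tag{10}$$

*Step 2: the coefficient of $E$.* Take $G_0=(Ds+z_0)/(s+1)$ with real $z_0\neq D$ near $D$, and put
$$\zeta_a=\sqrt{\Pi_a(z_0)/\Pi_a(D)},\qquad\zeta_b=\sqrt{\Pi_b(z_0)/\Pi_b(D)}.$$
By our assumption, $z_0$ can be chosen so that $\zeta_b\ne1$ and $\zeta_b\ne\zeta_a$. Let $G=G_0+\varepsilon/(s+\lambda)$ as in Proposition 4. As $\varepsilon\to0$,
$$N\to\sqrt{\Pi(D)}\,\frac{s+\zeta_b}{s+1},\qquad\Lambda\to c_0+\frac{c_1}{s+\zeta_b}.$$

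Here $c_1\ne0$. Otherwise the identity $\pi_2\Pi(z)-|\pi_1+\pi_2z|^2=\pi_0\pi_2-\pi_1^2$ would give
$$(\pi_2-c_0^2)\,\Pi(G_0)=\pi_0\pi_2-\pi_1^2\ne0 .$$
Then $\Pi(G_0)$ would be constant on the axis, contrary to $\zeta_b\ne1$.

Along $G_0$, the weight $a$ is proportional to $(\omega^2+1)/(\omega^2+\zeta_a^2)$. A residue computation therefore turns $\langle g_\lambda,1/(s+1)\rangle_a=0$ into $g_\lambda(\zeta_a)=0$. The numerator of $g_\lambda$ has degree at most one, so $g_\lambda(\zeta_b)\ne0$. It follows that
$$\frac R{g(0)}\to\frac{c_1\,g_\lambda(\zeta_b)}{\zeta_b\,g_\lambda(0)}\ne0 .$$

By Proposition 4, $E$ changes sign with $\varepsilon$. For one sign, (10) gives $q(1)<1$ for all small $\varepsilon$. This contradicts Proposition 3. ∎

### 3.4 Identification with the classical methods

This direction assembles known facts. Let $w=\ell_2/\ell_1$ be a real Möbius transformation with $\ell_1(z)=1+c(z-D)$. Then $w(G)$ has the realization
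$$\big(A-cBC,\;B,\;w'(D)C,\;w(D)\big).$$
This operation commutes with truncation. It divides $V$ and $W$ by $\ell_1(G)$, up to constants. Applying the rule $(a,b)$ to $G$ is therefore equivalent to applying $(a|\ell_1|^2,b|\ell_1|^2)$ to $w(G)$.

If $\ell_1$ has no zero in $\Omega$, then $w^{-1}$ is analytic and Lipschitz near $w(K)$. In that case, stability and small error bounds transfer from $w(G)$ to $G$.

*Two nonproportional degenerate quadratics.* Write $\Pi_a=|\ell_1|^2$ and $\Pi_b=|\ell_2|^2$, after rescaling. The rule becomes SWBT for $w(G)$, and (B2) gives statement 3.

*Proportional quadratics.* Complete the square to write $\Pi_a$ as a multiple of $|\ell_1|^2+\kappa|\ell_2|^2$, with $\ell_2(D)=0$ and $\kappa\in\{-1,0,1\}$. Both weights become $1/(1+\kappa|w|^2)$. For $\kappa=0$, statement 3 follows from (B1).

For $\kappa=\pm1$, let $(A,B,C)$ now realize $w(G)$, and let $A_c=A-\kappa BB^TQ_\kappa$. Since $V/N=(sI-A_c)^{-1}B$, the matrix $P$ is the controllability Gramian of $(A_c,B)$. By (2), the matrix $S=P_\kappa^{-1}+\kappa Q_\kappa$ satisfies
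$$A_c^TS+SA_c+SBB^TS=0 .$$
Hence $P=S^{-1}$, and dually $Q=(Q_\kappa^{-1}+\kappa P_\kappa)^{-1}$. For $\kappa=1$, these are the familiar Gramians of normalized coprime factors (Meyer 1990). In the coordinates of (B3),
$$P=Q=\operatorname{diag}\Big(\frac{\xi_i}{1+\kappa\xi_i^2}\Big). \tag{11}$$

For $\kappa=-1$, we have $|w|<1$ on $\Omega$. The entries of (11) increase with $\xi_i$ and are at least $\xi_i$. The rule is thus BRBT for $w(G)$, and (B3) gives statement 3.

For $\kappa=1$, the function $J=\ell_1(G)N$ and its inverse are stable, and $|J|^2=\Pi_a(G)/\Pi_a(D)$ on the axis. Both $1/J$ and $G/J$ are fixed linear combinations of $w(G)/N$ and $1/N$. This provides a stable left inverse in (B3), so $\xi_1$ is bounded in terms of $K$. For small $\sigma_*$, the discarded entries of (11) therefore belong to the smallest $\xi_i$, and each is at least $\xi_i/2$. The ROM is then the LQGBT model. By (B3), the factors $G/J$ and $1/J$ change by $O(\sum_{i>r}\sigma_i)$. Since $|1/J|$ is bounded below in the right half-plane, statement 3 follows.

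This completes the proof of Theorem 1. ∎

The named methods correspond to the following quadratics. For LQGBT and $\mathcal H_\infty$BT, the ordering of the states is subject to the qualification above.

| Method | $\Pi_a$ | $\Pi_b$ |
|---|---|---|
| BT | $1$ | $1$ |
| LQGBT | $1+\lvert z-D\rvert^2$ | $\Pi_a$ |
| $\mathcal H_\infty$BT | $1+(1-\gamma^{-2})\lvert z-D\rvert^2$ | $\Pi_a$ |
| BRBT | $1-\lvert z\rvert^2$ | $\Pi_a$ |
| PRBT | $z+\bar z$ | $\Pi_a$ |
| SWBT | $1$ | $\lvert z\rvert^2$ |

## 4 Preservation of General Nyquist Regions

A natural way to preserve several properties at once is to add their weights. Theorem 1 shows that plain truncation with such a sum is in general not reliable. This section shows that its singular values nevertheless measure the attainable accuracy.

Let $f_1,\dots,f_k$ be real-valued polynomials in $z$ and $\bar z$ with real coefficients. Let $\Omega$ be a bounded connected component of $\{f_1>0,\dots,f_k>0\}$ that contains $D$. It need not be convex or simply connected. Put
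$$\rho(z)=\Big(\sum_{l=1}^k\frac1{f_l(z)}\Big)^{-1}.$$
Let $\sigma_i$ be the singular values of the rule $a=b=1/\rho$, extended by zeros. Let $d$ be the sum of the degrees of all monomials occurring in $f_1,\dots,f_k$.

**Theorem 7.** *There is $\delta_0>0$, depending only on $\Omega$ and the $f_l$, such that the following statements hold for all $G\in\mathcal S$ and all $r$:*

1. *If $T=\sum_{i>r}\sigma_i\le\delta_0$, then there is $\hat G\in\mathcal S$ of order at most $(4d+1)r$ with*
$$|G(j\omega)-\hat G(j\omega)|\le3T\,\rho(G(j\omega))\quad\text{for all }\omega. \tag{12}$$
2. *If a real stable $\hat G$ of order $r$ satisfies $|G-\hat G|\le\delta\rho(G)$ on the axis with $\delta\le\delta_0$, then $\sigma_{(2d+1)r+1}\le4\delta$.*

In particular, the constants do not deteriorate as the Nyquist plot approaches $\partial\Omega$.

*Proof.* Regard functions as multiplication operators on $L^2(j\mathbb R)$. Write $\partial F=\mathsf P_+F-F\mathsf P_+$, and abbreviate $\rho(G)$ and $f_l(G)$ to $\rho$ and $f_l$. The product rule
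$$\partial(F_1F_2)=(\partial F_1)F_2+F_1\,\partial F_2$$
holds. For stable rational $F$, the operator $\partial F=\mathsf P_+F\mathsf P_-$ is its Hankel operator, whose rank is the order of $F$.

The operator $\partial G$ has kernel $W(j\omega)V(j\nu)/2\pi$. Hence $\rho^{-1/2}(\partial G)\rho^{-1/2}$ has the singular values $\sigma_i$. Taking adjoints shows that the same holds with $\bar G$ in place of $G$.

*Step 1: reduction of the weight.* The product rule gives
$$\partial\rho=\sum_l\frac\rho{f_l}\,(\partial f_l)\,\frac\rho{f_l},\qquad0<\frac\rho{f_l}\le1 .$$
Expanding the monomials expresses $\partial\rho$ as a sum of $d$ terms $u(\partial G)v$ or $u(\partial\bar G)v$. The functions $u$ and $v$ are bounded independently of $G$. Therefore the singular values of $\rho^{-1/2}(\partial\rho)\rho^{-1/2}$ beyond index $m=dr$ have sum at most $cT$, where $c$ depends only on $\Omega$ and the $f_l$.

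Write $\rho=N\bar N$, where $N$ is real rational and both $N$ and $1/N$ are stable. Up to unimodular factors, the last operator is
$$N^{-1}(\partial\rho)\bar N^{-1}=N^{-1}\mathsf P_+N-\bar N\mathsf P_+\bar N^{-1}. \tag{13}$$
Its restriction to $H^2_-$ is $N^{-1}\partial N$, whose singular values are the SWBT singular values of $N$. If $\delta_0$ is small, (B2) therefore gives $\hat N$ of order at most $m$, stable with stable inverse, such that
$$0.81\,\rho\le|\hat N|^2\le1.21\,\rho\quad\text{on the axis}. \tag{14}$$

*Step 2: reduction of the system.* Put $U=1/\hat N$. For every bounded $F$, the product rule gives
$$\operatorname{rank}\big(\partial(U^2F)-U(\partial F)U\big)\le2m. \tag{15}$$
By (14), the singular values of $U(\partial G)U$ are at most $\sigma_i/0.81$. Hence the Hankel singular values of $U^2G$ beyond index $r+2m$ have sum at most $T/0.81$.

By (B1), there is a stable $\hat F$ of order at most $r+2m$ with $\|U^2G-\hat F\|_\infty\le2T/0.81$. The model $\hat G=\hat N^2\hat F$ is stable, has order at most $r+4m$, and satisfies $\hat G(\infty)=D$. It obeys (12) because $2\cdot1.21/0.81<3$.

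At each point of $\partial\Omega$ some $f_l$ vanishes. Hence $\rho(z)\le\min_lf_l(z)\le c'\operatorname{dist}(z,\partial\Omega)$ on $\Omega$. If $3c'\delta_0<1$, then $|G-\hat G|<|G-z|$ on the extended axis for every $z\notin\Omega$. By Rouché's theorem, $\hat G$ omits $z$ in the closed right half-plane. Thus $\hat G\in\mathcal S$.

*Step 3: the converse.* For small $\delta_0$, each ratio $f_l(\hat G)/f_l(G)$ lies in $[\frac12,2]$ on the axis. So does $\rho(\hat G)/\rho(G)$. Write $\rho(\hat G)=|U|^{-2}$ with $U$ and $1/U$ stable.

The expansion in Step 1, applied to $\hat G$, gives $\operatorname{rank}\partial(\rho(\hat G))\le dr$. By (13), $U$ has order at most $dr$. By (15), the operator $U(\partial G)U$ differs from $\partial(U^2(G-\hat G))$ by an operator of rank at most $r+2dr$. Moreover, $\|\partial(U^2(G-\hat G))\|\le2\delta$. Since $1/\rho(G)\le2|U|^2$, Part 2 follows. ∎

**Remark 1.** Step 2 uses the standard device of reducing a weighted system and then removing the weight; compare Latham and Anderson (1985). The point of Step 1 is that the same singular values also control the order of the weight.

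The construction does not need samples of $N$. Any $\hat N$ of order at most $dr$ that satisfies (14) will do. After clearing the denominator of $|\hat N|^2$, condition (14) becomes a family of linear inequalities built from the samples $G(j\omega)$, as in Sou et al. (2008). Step 2 is then ordinary BT for the samples $G(j\omega)/\hat N(j\omega)^2$.

## 5 Examples

**Example 1: Block-diagonal data-driven weights.** For SISO systems on equispaced nodes, the block-diagonal formulas of Zulfiqar et al. (2025, Section 4) are, up to a constant factor, Riemann sums for (1). They have $a=b$, with the following weights.

| Algorithm | $1/a$ |
|---|---|
| DD-P-LQGBT | $1+\sqrt{1+\lvert z-D\rvert^2}$ |
| DD-P-BRBT, $D=0$ | $1+\sqrt{1-\lvert z\rvert^2}$ |
| DD-P-PRBT, $D>0$ | $\lvert z+D\rvert^2+2\lvert z+D\rvert\sqrt{D\operatorname{Re}z}$ |

None of these is a Hermitian quadratic near $D$, so none of these rules is reliable. Each produces unstable ROMs or arbitrarily large errors while discarding an arbitrarily small singular value. Step 2 of Proposition 5 uses reliability only up to order five, so the failure already occurs at such orders. By continuity, each failure persists on all sufficiently fine and wide equispaced grids.

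A rule on the unit disc that preserves bounded-realness is reliable with $M=2$. The second rule therefore does not preserve bounded-realness. By a Cayley transformation, the third does not preserve positive-realness. The block-diagonal rules given in the same paper for BT and SWBT are reliable in the dense equispaced limit.

**Example 2: Frequency-weighted BT.** Let $\Omega=\mathbb C$, and let the weights depend only on $\omega$. If neither weight is constant, then some stable second-order system has an unstable first-order ROM. Thus, for the weights considered here, Enns' sufficient condition for stability is also necessary.

To see this, take $G=D+1/(s+\lambda)$. Then $p$ does not depend on $\tau$ and equals $a(0)$ divided by the Poisson integral of $a$ at $\lambda$. Since $a$ is even and nonconstant, this integral is a nonconstant analytic function of $\lambda$. The same holds for $b$, so we can choose $\lambda$ with $p\ne1$ and $q\ne1$. The largest zero of $\Phi$ is $\max(1,1/p)\max(1,1/q)$. It is simple and exceeds $1/\sqrt{pq}$. Proposition 2 applies just below it.

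For instance, let $a=b=(\omega^2+4)/(\omega^2+1)$ and $\lambda=1$, so that $p=q=8/5$. With $\tau=3/4$, formula (17) below shows that the first-order ROM of
$$\frac1{s+1}-\frac34\,\frac{\eta}{s+\eta}$$
has the unstable pole $\big(\frac{23}{484}+o(1)\big)\eta$.

**Example 3: Simultaneous properties.** Let $f_1=z+\bar z$ and $f_2=1-z\bar z$, so that $d=4$. The weight $1/\rho$ is the sum of the PRBT and BRBT weights. By Theorem 1, truncation with this weight is not reliable. By Theorem 7, a sufficiently small tail beyond index $r$ nevertheless gives a model of order at most $17r$ that is positive-real, bounded-real, and minimum phase, and that satisfies (12).

## 6 Conclusion

For SISO systems, dense sampling, and the weights of Section 2.1, the classical generalizations of BT exhaust the sample-weighted methods that guarantee a stable ROM with bounded error. Every rule either has an error bound that is linear in a small discarded tail, or admits no such guarantee even for one discarded state. Other bounded Nyquist regions defined by polynomial inequalities can still be preserved when the tail is small, at a constant-factor cost in the order. The classification of matrix-valued weights for multivariable systems and quantitative bounds for finite grids are not addressed here.

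## Appendix A

*Proof of Proposition 2.* Put $t=-\tau E$. The statement about the range follows by considering $|s|\le\sqrt\eta$ and $|s|\ge\sqrt\eta$ separately. Realize $G_\eta$ by
$$A_\eta=\operatorname{diag}(A,-\eta),\qquad B_\eta=\begin{bmatrix}B\\ \sqrt\eta\end{bmatrix},\qquad C_\eta=\begin{bmatrix}C&t\sqrt\eta\end{bmatrix}.$$
Dominated convergence and the substitution $\omega=\eta\nu$ give
$$P_\eta\to\operatorname{diag}(P,\alpha),\qquad Q_\eta\to\operatorname{diag}(Q,t^2\beta).$$
The off-diagonal block of $P_\eta$ is
$$\frac{\sqrt\eta}{2\pi}\int a(\omega,G_\eta(j\omega))\,\frac{\eta\operatorname{Re}V-\omega\operatorname{Im}V}{\eta^2+\omega^2}\,d\omega=\sqrt\eta\,\big(\alpha V(0)+\mu_a(V)+o(1)\big).$$
Here the first term is handled by the same substitution. The second is dominated by a multiple of the integrable function $\|\operatorname{Im}V\|/|\omega|$. Likewise, the off-diagonal block of $Q_\eta$ is $t\sqrt\eta\,(\beta W(0)+\mu_b(W)+o(1))$.

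By (6), $t^2\alpha\beta=\tau^2pq\,\sigma^2>\sigma^2$. The smallest singular value $\sigma_\eta$ is therefore simple and tends to $\sigma$. With a suitable sign, its vectors $x_\eta$ and $y_\eta$ tend to $(x,0)$ and $(y,0)$.

Write the last component of $y_\eta$ as $\sqrt\eta\,g(0)X_\eta$ and that of $x_\eta$ as $\sqrt\eta\,h(0)Y_\eta/t$. The last rows of $P_\eta y_\eta=\sigma_\eta x_\eta$ and $Q_\eta x_\eta=\sigma_\eta y_\eta$ form a linear system for $X_\eta$ and $Y_\eta$. By (5), its limit is
$$Y=-\tau\big(1+p(1+X)\big),\qquad X=-\tau\big(1+q(1+Y)\big). \tag{16}$$
This system is nonsingular because $\Delta=1-\tau^2pq\ne0$. Hence $X_\eta\to X$ and $Y_\eta\to Y$, where
$$1+X=\frac{(1-\tau)(1-\tau q)}\Delta,\qquad1+Y=\frac{(1-\tau)(1-\tau p)}\Delta .$$
Multiplying out gives
$$1-\frac{XY}\tau=\frac{\Phi(\tau)}{\Delta^2}.$$

Now let $s=\eta\nu$ with $\nu\ge0$, and put $u=1/(1+\nu)$. Uniformly for bounded $\nu$,
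$$g_\eta\to g(0)(1+Xu),\qquad h_\eta\to h(0)(1+Yu),\qquad\varphi_\eta\to\varphi(0)\Big(1-\frac{XY}\tau u\Big). \tag{17}$$
If $\Phi(\tau)\ne0$, all three limits are nonzero at $u=1$. Equation (3) then gives (7).

If $\Phi(\tau)<0$, the last limit changes sign at $u_*=\tau/(XY)\in(0,1)$. By (16),
$$1+Xu_*=-\frac{\tau p(1+X)}Y\ne0,\qquad1+Yu_*=-\frac{\tau q(1+Y)}X\ne0 .$$
For small $\eta$, the function $\varphi_\eta$ thus has a positive zero at which $g_\eta h_\eta\ne0$. By (3), this zero is a pole of $\hat G_\eta$. ∎

## Appendix B

*Proof of Proposition 4.* The function $1/(s+\lambda)$ has weighted norm $O(\lambda^{-1/2})$, and $\mathcal K$ is finite-dimensional. Hence $g_\lambda(0)=1/\lambda+O(\lambda^{-1/2})$, and the same holds for $h_\lambda(0)$. Fix $\lambda$ so small that both values are nonzero and $-\lambda$ is not a pole of $G_0$.

Let $(A_0,B_0,C_0,D)$ be a minimal realization of $G_0$. Use
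$$A=\operatorname{diag}(A_0,-\lambda),\qquad B=\begin{bmatrix}B_0\\1\end{bmatrix},\qquad C=\begin{bmatrix}C_0&\varepsilon\end{bmatrix}.$$
Then $Q=\operatorname{diag}(I,\varepsilon)\,\tilde Q\,\operatorname{diag}(I,\varepsilon)$. As $\varepsilon\to0$, the matrices $P$ and $\tilde Q$ have positive definite limits $P_0$ and $\tilde Q_0$. Thus
$$\varepsilon^2Q^{-1}P^{-1}\to(\tilde Q_0^{-1})_{nn}\,e_ne_n^TP_0^{-1}.$$
The limit has rank one and a positive eigenvalue with eigenvector $e_n$. Therefore $\sigma$ is simple, $\sigma/|\varepsilon|$ has a positive limit, and
$$\frac x{x_n}\to e_n,\qquad\frac y{y_n}\to\frac{P_0^{-1}e_n}{(P_0^{-1})_{nn}},\qquad x_ny_n\to1 .$$

It follows that $\varphi\to1/(s+\lambda)$. The limit of $g/y_n$ lies in $1/(s+\lambda)+\mathcal K$ and is orthogonal to $\mathcal K$, so it equals $g_\lambda$. In other words, $g$ divided by its residue at $-\lambda$ tends to $g_\lambda$.

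Exchanging $a$ and $b$ gives the same statement for $h$, whose residue is $\varepsilon x_n$. Equation (3) now gives $E/\varepsilon\to\lambda g_\lambda(0)h_\lambda(0)$. ∎
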